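# The smallest reference panel for estimating genetic variance and cross-ancestry covariance from GWAS summary statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linkage disequilibrium score regression (LDSC) and related methods combine summary statistics from genome-wide association studies (GWAS) with an external reference panel. Existing theory lets this panel grow, or needs it to be larger than the linkage disequilibrium (LD) blocks. In this paper, we find the smallest panel with which any method can succeed. We work in the Gaussian fixed-effect model of Xue and Zhao, with LD blocks of bounded size $q\ge4$. The answer is $\lceil q/2\rceil$ individuals. With that many, every block of size $q$ has a singular sample LD matrix. Nevertheless, the genetic variance of every polygenic trait can be estimated at the minimax rate, up to a logarithmic factor, with no assumption relating the effects to LD. With one individual fewer, no estimator is uniformly consistent, however large the GWAS. The same threshold applies to each of the two panels in cross-ancestry covariance estimation. If the variances of the genetic variants are unknown, the threshold becomes exactly $q$. The upper bound comes from unbiased estimation of minors of a correlation matrix. The lower bound comes from invariants of factor analysis and the Amitsur–Levitzki identity.

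## 1. Introduction

Most GWAS release only marginal association statistics. To recover genetic variance or covariance from them, one needs the correlations among nearby variants, and these are usually taken from a reference panel. LDSC is the standard method of this kind [5, 6], and it has cross-ancestry versions [4, 24]. Panels are small. A typical one has about 500 individuals, while a million variants fall into roughly 1,700 LD blocks [3]. The panel size is therefore comparable to the block size.

Xue and Zhao [24] gave a theory of LDSC that accounts for the randomness of the panel. In their model the effects are fixed, the $p$ variants are Gaussian with unit variances, and the LD matrix has many blocks of bounded size. They prove asymptotic normality when the panel is much larger than $\sqrt p$, and consistency under weaker conditions in which it still diverges. They also need the LD scores to be nearly orthogonal to a residual determined by the effects. Other analyses of LDSC assume random effects [2, 15]. Moment estimators can be biased when the effects depend on LD [11].

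Assumptions of this type can be avoided by inverting the LD matrix. This has been done with a known or consistently estimated matrix [8], with individual-level genotypes [14, 23], and with a truncated pseudo-inverse computed from the panel [18]. The inverse sample covariance can be rescaled to be unbiased, but only when there are more observations than variables [12]. Kong and Valiant [16] replace the inverse by a polynomial and estimate its terms without bias. This uses one observation per factor, so a panel of fixed size leaves a fixed bias. The impossibility result of [22] concerns an unstructured covariance matrix in very high dimension. To our knowledge, none of this literature determines how many reference individuals are necessary.

In this paper, we answer that question in the model of [24]. For blocks of size $q\ge4$, genetic variance is uniformly consistently estimable over polygenic traits if and only if the panel has at least $q/2$ individuals. At the threshold, the minimax squared error drops from a constant to $p^{-1}$, up to logarithms, for evenly spread effects. Cross-ancestry covariance is estimable if and only if both panels reach the threshold. The factor $1/2$ is due to the unit variances, which are assumed in [24] for convenience. Without them the threshold is $q$.

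Our argument links reference panels to factor analysis. A panel of $m$ individuals reveals the Laplace transform of the distribution of LD blocks only at matrices of rank at most $m$. When the diagonal is known, the missing information is described by the polynomial invariants of the $m$-factor model, studied by Drton, Sturmfels and Sullivant [9]. Such invariants exist until $m$ is about $q-\sqrt{2q}$. We show that they stop affecting the inverse LD matrix at $m=q/2$. The problem is related in spirit to finding the group size that identifies a finite mixture [21]. Here, however, the target is estimable even when the mixture is not identified.

Section 2 introduces the model and the estimators. Section 3 treats genetic variance, Section 4 treats cross-ancestry covariance, and Section 5 discusses limitations. Complete proofs are in the Supplementary Material that follows.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{adj}$ for the adjugate. Further, $[d]=\{1,\dots,d\}$, and $e_i$ is the $i$th coordinate vector. The positive constants $c,C,K$ may change from line to line. They do not depend on $p$, on the GWAS sample sizes, or on the unknown parameters.

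## 2. Estimators based on small panels

### 2.1. Datasets and models

We consider two independent GWAS, with sample sizes $n_\alpha$ and $n_\beta$, on the same $p$ variants:
$$
y_\alpha=X_\alpha\alpha+\epsilon_\alpha,\qquad y_\beta=X_\beta\beta+\epsilon_\beta .
$$
The effects $\alpha,\beta\in\mathbb R^p$ are fixed. The errors are independent $N(0,\sigma^2_{\epsilon_\alpha})$ and $N(0,\sigma^2_{\epsilon_\beta})$ variables. The reference panels are $Z_\alpha\in\mathbb R^{n_{r\alpha}\times p}$ and $Z_\beta\in\mathbb R^{n_{r\beta}\times p}$. The four genotype matrices and the errors are mutually independent.

**Condition 1.** For fixed $\kappa>1$ and $q\ge4$, the following hold, together with their analogues for $\beta$.

(a) The rows of $X_\alpha$ and $Z_\alpha$ are independent $N(0,\Sigma_\alpha)$ vectors, and the eigenvalues of $\Sigma_\alpha$ lie in $[1/\kappa,\kappa]$.

(b) $\Sigma_\alpha$ is block diagonal with respect to a known partition of $[p]$ into blocks of size at most $q$. The partition is common to both ancestries.

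(c) The diagonal entries of $\Sigma_\alpha$ equal one.

(d) The trait is normalized: $\alpha^T\Sigma_\alpha\alpha+\sigma^2_{\epsilon_\alpha}=1$.

Parts (a)–(c) are the design assumptions of [24], and (d) fixes the scale. The blocks are unknown and need not resemble each other. Throughout, $p\to\infty$ while $q$, $n_{r\alpha}$ and $n_{r\beta}$ stay fixed.

### 2.2. Genetic parameters and summary data

The marginal effects and their GWAS estimates are
$$
a=\Sigma_\alpha\alpha,\qquad b=\Sigma_\beta\beta,\qquad \widehat a=X_\alpha^Ty_\alpha/n_\alpha,\qquad \widehat b=X_\beta^Ty_\beta/n_\beta .
$$
We study the two usual definitions of genetic variance,
$$
\theta_1=\alpha^T\Sigma_\alpha\alpha=a^T\Sigma_\alpha^{-1}a,\qquad \theta_2=\alpha^T\alpha=a^T\Sigma_\alpha^{-2}a .
$$
The first is the variance explained [8, 23], and the second is the parameter $g_\alpha^2$ of [24]. The genetic covariance is
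$$
g_{\alpha\beta}=\alpha^T\beta=a^T\Sigma_\alpha^{-1}\Sigma_\beta^{-1}b .
$$

A univariate estimator is any measurable function of $(\widehat a,\|y_\alpha\|^2,Z_\alpha)$. A bivariate estimator may also use $(\widehat b,\|y_\beta\|^2,Z_\beta)$.

### 2.3. The estimators

A panel of fixed size cannot estimate any single block accurately. Since the targets are sums over many blocks, it is enough to estimate each inverse with small bias and moderate variance.

A singular sample does not rule this out. If $(z_1,z_2)$ is one standardized Gaussian observation with correlation $\rho$, then
$$
E\int_{-R}^R|u|\cos\{u(z_1\pm z_2)\}\,du=\frac{1-e^{-R^2(1\pm\rho)}}{1\pm\rho}.
$$
Thus one observation estimates both eigenvalues of a $2\times2$ inverse correlation matrix almost without bias. This example relies on known eigenvectors, which are unavailable in higher dimensions. The following lemma shows that one observation for every two variants is still enough.

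**Lemma 1.** *Let $m\ge2$, $d\le2m$ and $R\ge1$. There are symmetric $d\times d$ statistics $\widehat\Omega_1,\widehat\Omega_2$ of $m$ independent $N(0,\Sigma)$ vectors such that*
$$
\|E\widehat\Omega_j-\Sigma^{-j}\|\le Ce^{-R^2/(4\kappa)},\qquad E\|\widehat\Omega_j\|^2\le CR^K,\qquad j=1,2,
$$
*for every $d\times d$ correlation matrix $\Sigma$ with eigenvalues in $[1/\kappa,\kappa]$. Here $K$ depends only on $m$, and $C$ only on $m$ and $\kappa$.*

When $n_{r\alpha}\ge q/2$, we apply Lemma 1 with $m=\lceil q/2\rceil$ to each block of $Z_\alpha$. This gives block-diagonal $p\times p$ matrices $\widehat\Omega_{\alpha,1}$ and $\widehat\Omega_{\alpha,2}$. We define $\widehat\Omega_{\beta,1}$ in the same way and put $\widehat\Omega_{\alpha,0}=I_p$. The estimators are
$$
\widehat\theta_j=\widehat a^T\widehat\Omega_{\alpha,j}\widehat a-\frac{\operatorname{tr}\widehat\Omega_{\alpha,j-1}}{n_\alpha},\qquad
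\widehat g_{\alpha\beta}=\widehat a^T\widehat\Omega_{\alpha,1}\widehat\Omega_{\beta,1}\widehat b. \tag{1}
$$

## 3. Univariate analysis

In this section, we first bound the risk of $\widehat\theta_j$ and then show that its panel size cannot be reduced. We need the following conditions.

**Condition 2.** We assume $p\le C_0n_\alpha$ for a constant $C_0$.

**Condition 3.** We assume $\sum_i\alpha_i^4\le\omega_p$, where $\omega_p$ is a given sequence with $1/p\le\omega_p\le1/3$ and $\omega_p\to0$.

Condition 2 is also used in [24], and it allows an arbitrarily large GWAS. Condition 3 expresses polygenicity. It holds with $\omega_p\asymp1/N$ when $N$ variants have comparable effects. It places no restriction on their locations, their signs, or their relation to LD.

**Theorem 1.** *Suppose Conditions 1–3 hold and $n_{r\alpha}\ge q/2$. With $R=\log(1/\omega_p)$, the estimators in (1) satisfy*
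$$
E(\widehat\theta_j-\theta_j)^2\le C\omega_p\log^K(1/\omega_p),\qquad j=1,2 .
$$

In particular, if $n_\alpha\asymp p$ and $\omega_p\asymp1/p$, the error is of order $n_\alpha^{-1/2}$ up to a logarithmic factor.

*Proof sketch of Theorem 1.* The main work is Lemma 1. Write $\Sigma^{-1}=\operatorname{adj}(\Sigma)/\det\Sigma$ and take $d=2m$. Integrating the characteristic function of two observations gives $1/\det\Sigma$. Because the diagonal is known, the other $m-2$ observations estimate every minor on $2m-3$ variables without bias. We are therefore three variables short. Differentiating the characteristic function removes two of them. A matrix form of Foster's identity for electrical networks [10] removes the third. Details are in Sections S1 and S3. ∎

For the converse, blocks of size $q$ must cover a positive fraction of the genome.

**Condition 4.** At least $c_0p$ blocks have size exactly $q$, for a constant $c_0>0$.

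**Lemma 2.** *Let $d\ge4$, $2m<d$, $j\in\{1,2\}$ and $0<\delta<1$. There are probability measures $\pi_0,\pi_1$ on the $d\times d$ correlation matrices with $\|\Sigma-I\|\le\delta$ such that*
$$
\int N(0,\Sigma)^{\otimes m}\,d\pi_0=\int N(0,\Sigma)^{\otimes m}\,d\pi_1,\qquad
\int\Sigma^{-j}\,d\pi_0\ne\int\Sigma^{-j}\,d\pi_1 .
$$

**Theorem 2.** *Suppose Conditions 2 and 4 hold, and let $j\in\{1,2\}$. Take infima over all estimators, and suprema over all parameters satisfying Conditions 1 and 3.*

*(a) If $n_{r\alpha}<q/2$, there is $\Delta>0$ such that*
$$
\liminf_{p\to\infty}\ \inf_{\widehat\theta}\ \sup\ \mathbb P(|\widehat\theta-\theta_j|\ge\Delta)\ge1/3 .
$$

*(b) For every fixed $n_{r\alpha}$, we have $\inf_{\widehat\theta}\sup E(\widehat\theta-\theta_j)^2\ge c\,\omega_p$.*

*Proof sketch of Theorem 2.* For (a), we draw the blocks from $\pi_0$ or $\pi_1$, so that the panel has the same law in both cases. The noise in $\widehat a$ also carries information about LD. We mask it by adding to the effects a random component with complementary covariance, and we bound the remaining genome-wide dependence in total variation. Part (b) is a two-point argument. Details are in Sections S2 and S4. ∎

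**Remark 1.** Theorem 1 does not come from learning the distribution of the LD blocks. By [9, Theorem 2], the $m$-factor model on $q$ variables has a nonzero invariant whenever $\binom{q-m}{2}>m$. The construction at the end of Section S2 then gives two different distributions of blocks with the same panel law. This already happens at the threshold when $q=8$ and $m=4$.

The next theorem measures the value of knowing the variances of the variants.

**Theorem 3.** *Remove part (c) from Condition 1. Then Theorems 1 and 2 hold with $q/2$ replaced by $q$, for a suitable choice of the block statistics in (1).*

## 4. Bivariate analysis

In this section, the two LD matrices are unrelated, as in a cross-ancestry study. We impose the same requirements on the second trait.

**Condition 5.** We assume $p\le C_0n_\beta$ and $\sum_i\beta_i^4\le\omega_p$.

**Theorem 4.** *Consider the class of models satisfying Conditions 1–5.*

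*(a) If $\min(n_{r\alpha},n_{r\beta})\ge q/2$, then, with $R=\log(1/\omega_p)$,*
$$
c\,\omega_p\le\inf_{\widehat g}\sup E(\widehat g-g_{\alpha\beta})^2\le\sup E(\widehat g_{\alpha\beta}-g_{\alpha\beta})^2\le C\omega_p\log^K(1/\omega_p).
$$

*(b) If $\min(n_{r\alpha},n_{r\beta})<q/2$, there is $\Delta>0$ such that*
$$
\liminf_{p\to\infty}\ \inf_{\widehat g}\ \sup\ \mathbb P(|\widehat g-g_{\alpha\beta}|\ge\Delta)\ge1/3 .
$$

The proof of (b) treats the LD matrix and the effects of one ancestry as known. Consequently, more data from a well-studied population cannot compensate for a panel below the threshold in the other.

## 5. Discussion

We have shown that, in the fixed-effect block model, the required panel size depends only on the block size. It is $\lceil q/2\rceil$ when the variances are known and $q$ when they are not.

These results describe what is statistically possible, and we do not propose (1) as a practical replacement for LDSC. The constants in Lemma 1 may grow very quickly with $q$, and we have not studied the estimator numerically. We also do not determine the optimal power of the logarithm or a limiting distribution.

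Normality of the panel is essential to Lemma 1. For discrete genotypes, the mean of any statistic of $m$ individuals is a polynomial of degree at most $m$ in the genotype probabilities. Such polynomials cannot converge to the inverse correlation matrix. Finding the best attainable bias for discrete panels, and allowing $q$ to grow with $p$, are natural next problems.

# Supplementary Material

## S1. Proof of Lemma 1

We may assume $d=2m$. Otherwise, append independent $N(0,1)$ coordinates to each observation, keep the leading $d\times d$ part of the estimator, and average over the appended variables.

Denote the observations by $z_1,\dots,z_m$, and put
$$
s=m-2,\qquad r=d-2=2s+2,\qquad A=\Sigma-I .
$$
The matrix $A$ has zero diagonal. We regard its entries above the diagonal as indeterminates.

### S1.1. Unbiased estimation of minors

Let $\mathcal F_k$ be the linear space of polynomials in $A$ that are expectations of real polynomials in $k$ observations. Then $\mathcal F_0=\mathbb R$, and $\mathcal F_k\mathcal F_l\subset\mathcal F_{k+l}$ by independence.

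For multi-indices $\gamma$, define $\mu_\gamma$ by
$$
e^{t^TAt/2}=\sum_\gamma\mu_\gamma t^\gamma/\gamma! .
$$
The left side equals $Ee^{t^Tz_1-\|t\|^2/2}$, so $\mu_\gamma\in\mathcal F_1$. The polynomial $\mu_\gamma$ involves only indices in the support of $\gamma$. It vanishes if this support is a single index.

Moreover, $A_{12}^kA_{13}^lA_{23}^h$ is a positive multiple of $\mu_{(k+l,\,k+h,\,l+h,\,0,\dots,0)}$, because the three degrees determine $k,l,h$. Hence every polynomial involving at most three indices belongs to $\mathcal F_1$.

**Lemma S1.** *Let $Y\subset[d]$ have $2s+1$ elements, and let $\ell=1$ or $\ell=A_{ij}$ with distinct $i,j\in Y$. Then $\ell\det A_{J_1J_2}\in\mathcal F_s$ for all $J_1,J_2\subset Y$ of equal size, including the empty sets.*

*Proof.* Put $L=J_1\cap J_2$, $L_1=J_1\setminus L$ and $L_2=J_2\setminus L$. Let $D$ be diagonal, with entries $t_l$ for $l\in L$ and zeros elsewhere. As formal power series in $t$,
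$$
\phi:=\det(I-DA)^{-1/2}=\sum_{\nu}\frac{\mu_{2\nu}\,t^\nu}{2^{|\nu|}\nu!},\qquad
\psi_{kh}:=\phi\,[A(I-DA)^{-1}]_{kh}=\sum_\nu\frac{\mu_{2\nu+e_k+e_h}\,t^\nu}{2^{|\nu|}\nu!},
$$
where $\nu$ is supported in $L$. Indeed, for positive definite $A$ these are the formulas for $Ee^{x^TDx/2}$ and $Ex_kx_he^{x^TDx/2}$ with $x\sim N(0,A)$. Their coefficients are polynomials in $A$, so they hold for all symmetric $A$.

Taking a Schur complement gives
$$
\det\begin{pmatrix}I-D_{LL}A_{LL}&-D_{LL}A_{LL_2}\\ A_{L_1L}&A_{L_1L_2}\end{pmatrix}
=\phi^{-2-|L_1|}\det(\psi_{kh})_{k\in L_1,\,h\in L_2}.
$$
On the left, the coefficient of $\prod_{l\in L}t_l$ is $\pm\det A_{J_1J_2}$. On the right, expand in powers of $\phi-1$. The same coefficient is then a linear combination of products of $\mu_\gamma$'s whose supports partition $J_1\cup J_2$. In a nonzero product every support has at least two elements, so there are at most $s$ factors. This settles the case $\ell=1$.

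Now let $\ell=A_{ij}$. If a product has fewer than $s$ factors, an unused observation estimates $\ell$. If it has $s$ factors, we can partition $Y$ into one triple and $s-1$ pairs, each containing the support of one factor. Either both $i$ and $j$ lie in the triple, or one of them lies in a pair. In both cases some factor, after multiplication by $A_{ij}$, involves at most three indices and so remains in $\mathcal F_1$. ∎

### S1.2. Differentiating the characteristic function

For $U=(u_1,u_2)\in\mathbb R^{d\times2}$, put
$$
\chi=\exp\{\mathrm i(u_1^Tz_1+u_2^Tz_2)\},\qquad \Phi(U)=E\chi=\exp\{-\operatorname{tr}(U^T\Sigma U)/2\}.
$$
Let $\mathbb K=\mathbb R(U)$ be the field of rational functions of the entries of $U$. Define $\mathcal E$ as the set of $f\in\mathbb K[A]$ for which there is a polynomial $T$ in $z_1,\dots,z_m$, with coefficients in $\mathbb C(U)$, such that
$$
f\,\Phi=E(T\chi). \tag{S1}
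$$
This must hold for all positive definite correlation matrices $\Sigma$ and all $U$ at which the denominators are nonzero. The set $\mathcal E$ is a $\mathbb K$-linear space. It contains $\mathcal F_s$, since $z_3,\dots,z_m$ are independent of $\chi$.

For $x\in\mathbb K^d$ and $l\in\{1,2\}$, let $\nabla_{x,l}=\sum_ix_i\,\partial/\partial U_{il}$. Apply this operator to (S1). Since $\nabla_{x,l}\Phi=-(x^Tu_l+x^TAu_l)\Phi$ and $x^Tu_l\in\mathbb K$, we obtain
$$
f\in\mathcal E\quad\Longrightarrow\quad\nabla_{x,l}f-(x^TAu_l)f\in\mathcal E. \tag{S2}
$$

Let $\mathcal U=\mathbb Ku_1+\mathbb Ku_2$. For $Y\subset[d]$, let $\mathbb K^Y$ be the space of vectors supported in $Y$, and put $H_Y=\mathbb K^Y+\mathcal U$. Let $\mathcal M_k(Y)$ be the $\mathbb K$-span of the determinants $\det(B^TAB)$, where $B$ has $k$ columns, all in $H_Y$. We set $\mathcal M_0(Y)=\mathbb K$.

**Lemma S2.** *Let $Y\subset[d]$, $\ell\in\mathbb R[A]$ and $k\ge1$. Suppose that $\ell\,\mathcal M_{k-1}(Y)\subset\mathcal E$.*

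*(i) We have $(x^TAu)\,\ell f\in\mathcal E$ for all $x\in H_Y$, $u\in\mathcal U$ and $f\in\mathcal M_{k-1}(Y)$.*

*(ii) If $B$ has $k$ columns in $H_Y$, adding a vector of $\mathcal U$ to one column changes $\ell\det(B^TAB)$ by an element of $\mathcal E$.*

*Proof.* We first record a polarization fact. If $B_0$ and $B_1$ have $k-1$ columns in $H_Y$, then
$$
\frac{d}{dt}\Big|_{t=0}\det\{(B_0+tB_1)^TA(B_0+tB_1)\}\in\mathcal M_{k-1}(Y). \tag{S3}
$$
This holds because the determinant is a polynomial in $t$ with values in that space.

(i) For $x\in H_Y$, the operator $\nabla_{x,l}$ maps $H_Y$ into itself. Indeed, it preserves $\mathbb K^Y$, sends $u_l$ to $x$, and sends the other column of $U$ to zero. By (S3) with $B_1=\nabla_{x,l}B_0$, it also preserves $\mathcal M_{k-1}(Y)$. Thus both $\ell f$ and $\nabla_{x,l}(\ell f)=\ell\,\nabla_{x,l}f$ lie in $\mathcal E$. Now use (S2) and linearity in $u$.

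(ii) Write $B=(v,B_0)$ and replace $v$ by $v+u$. The determinant is a quadratic form in $v$, so it changes by
$$
\det\{(u,B_0)^TA(x,B_0)\},\qquad x=2v+u .
$$
Expand along the first row. Its entries have the form $u^TAx'$ with $x'\in H_Y$. The cofactors are $\pm\det(B_0^TAB_0')$, where $B_0'$ is $B_0$ with at most one column replaced by $x$. They lie in $\mathcal M_{k-1}(Y)$, by (S3) with a matrix $B_1$ that has one nonzero column. Part (i) completes the proof. ∎

It follows that, for $Y$ and $\ell$ as in Lemma S1,
$$
\ell\,\mathcal M_k(Y)\subset\mathcal E\qquad\text{for all }k\ge0. \tag{S4}
$$
The case $k=0$ is contained in Lemma S1. For the induction step, Lemma S2(ii) lets us move every column of $B$ into $\mathbb K^Y$. By the Cauchy–Binet formula, $\det(B^TAB)$ is then a $\mathbb K$-linear combination of minors of $A_{YY}$, and Lemma S1 applies.

### S1.3. Minors on all variables

**Lemma S3.** *For every $k\ge0$, we have $\mathcal M_k([d])\subset\mathcal E$.*

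*Proof.* We use induction on $k$, the case $k=0$ being clear. The last two rows of $U$ form an invertible matrix over $\mathbb K$, so $\mathbb K^d=\mathbb K^{[r]}\oplus\mathcal U$. By Lemma S2(ii), it suffices to treat $\det(B^TAB)$ when the columns of $B$ lie in $\mathbb K^{[r]}$. We may assume that they are linearly independent, so that $k\le r$.

Let $u=U_{d2}u_1-U_{d1}u_2\in\mathcal U$, and denote its coordinates by $c_1,\dots,c_d$. Then $c_d=0$, while $c_1,\dots,c_{r+1}$ are nonzero elements of $\mathbb K$. Put
$$
\xi_i=e_i/c_i\quad(i\le r),\qquad \xi_{r+1}=0,\qquad Y_{ij}=[r+1]\setminus\{i,j\}\quad(1\le i<j\le r+1).
$$
Each $Y_{ij}$ has $2s+1$ elements. If $x\in\mathbb K^{[r]}$ and $(\xi_i-\xi_j)^Tx=0$, then $x-(x_i/c_i)u$ is supported in $Y_{ij}$. Hence $x\in H_{Y_{ij}}$.

For a matrix $W$ with $l+1$ columns in $\mathbb K^{[r]}$, consider the quadratic form
$$
G_W(\xi)=(W^T\xi)^T\operatorname{adj}(W^TAW)\,W^T\xi,\qquad\xi\in\mathbb K^{[r]} .
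$$
If $W^T\xi\ne0$, let the columns of $N$ be a basis of the kernel of $\xi^TW$. By Cauchy–Binet, $G_W(\xi)$ is a $\mathbb K$-multiple of $\det\{(WN)^TA(WN)\}$. The columns of $WN$ are orthogonal to $\xi$. Therefore
$$
G_W(\xi)\in\mathcal M_l([d]),\qquad G_W(\xi_i-\xi_j)\in\mathcal M_l(Y_{ij}). \tag{S5}
$$

*Case $k<r$.* Append a column to $B$ to obtain $W$ with $k+1$ independent columns in $\mathbb K^{[r]}$. By (S4) and (S5), every $G_W(\xi_i-\xi_j)$ lies in $\mathcal E$. The matrices $(\xi_i-\xi_j)(\xi_i-\xi_j)^T$ span the symmetric $r\times r$ matrices, so $G_W(\xi)\in\mathcal E$ for every $\xi$. Choosing $\xi$ with $W^T\xi=e_{k+1}$ gives $\det(B^TAB)\in\mathcal E$.

*Case $k=r$.* It suffices to treat $\det A_0$, where $A_0=A_{[r][r]}$. Take $W=(e_1,\dots,e_r)$ and $G=G_W$. For $i,j\le r+1$, put
$$
w_{ij}=c_ic_jA_{ij},\qquad\rho_i=\sum_{j\le r+1}w_{ij}=c_i\,e_i^TAu .
$$
Since $A_0$ has zero diagonal and $\operatorname{tr}\{A_0\operatorname{adj}(A_0)\}=r\det A_0$, expanding the quadratic forms gives the Foster-type identity
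$$
r\det A_0=\sum_{i\le r}\rho_i\,G(\xi_i)-\sum_{i<j\le r+1}w_{ij}\,G(\xi_i-\xi_j). \tag{S6}
$$
Summing the entries of $(w_{ij})$ outside rows and columns $i,j$ gives
$$
2w_{ij}=\sum_{i',j'\in Y_{ij}}w_{i'j'}+2\rho_i+2\rho_j-\sum_{l\le r+1}\rho_l .
$$
Substitute this into (S6). Two kinds of terms result. The terms $\rho_lG(\xi)$ lie in $\mathcal E$ by (S5), the induction hypothesis and Lemma S2(i). The terms $w_{i'j'}G(\xi_i-\xi_j)$, with $i',j'\in Y_{ij}$, lie in $\mathcal E$ by (S4) and (S5). ∎

### S1.4. Construction of the statistics

Let $v\in\mathbb R^d$ be a unit vector, and let the columns of $N$ be an orthonormal basis of $v^\perp$. Then
$$
v^T\operatorname{adj}(\Sigma)v=\det(I+N^TAN),
$$
which is the sum of the principal minors of $N^TAN$. By Lemma S3 and polarization, every entry of $\operatorname{adj}(\Sigma)$ lies in $\mathcal E$. Clearing denominators, we obtain a nonzero polynomial $h(U)$ and a matrix $T$ of polynomials in $(U,z_1,\dots,z_m)$ such that
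$$
h(U)\operatorname{adj}(\Sigma)\,\Phi(U)=E(T\chi). \tag{S7}
$$
By continuity this holds for all $U$. Neither $h$ nor $T$ depends on $\Sigma$.

Put $M_1=I$ and $M_2=u_1u_1^T$. Gaussian integration gives
$$
\Sigma^{-j}=(2\pi)^{-d}\int M_j\operatorname{adj}(\Sigma)\,\Phi(U)\,dU,\qquad j=1,2. \tag{S8}
$$

To divide by $h$, we use Hörmander's theorem [13]: for every nonzero polynomial $h$ on a Euclidean space, there is a tempered distribution $\Lambda$ with $h\Lambda=1$. Being tempered, $\Lambda$ satisfies
$$
|\langle\Lambda,\varphi\rangle|\le C\max_{|\gamma|\le K_0}\sup_U(1+\|U\|_F)^{K_0}|\partial^\gamma\varphi(U)| \tag{S9}
$$
for some $K_0$. Fix a smooth function $\zeta$, with values in $[0,1]$, that equals one for $\|U\|_F\le1$ and zero for $\|U\|_F\ge2$. Define $\widehat\Omega_j$ as the real symmetric part of
$$
(2\pi)^{-d}\,\big\langle\Lambda,\ \zeta(U/R)\,M_jT\chi\big\rangle .
$$

For this test function, the right side of (S9) is at most $CR^K(1+\sum_l\|z_l\|)^K$. This proves the second-moment bound and allows the expectation to pass through $\Lambda$. By (S7) and $h\Lambda=1$, the matrix $E\widehat\Omega_j$ is the symmetric part of the integral in (S8) with the factor $\zeta(U/R)$ inserted. The bias is therefore at most
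$$
C\int_{\|U\|_F>R}(1+\|U\|_F^2)\,e^{-\|U\|_F^2/(2\kappa)}\,dU\le Ce^{-R^2/(4\kappa)} .
$$
This proves Lemma 1. ∎

## S2. Proof of Lemma 2

It suffices to take the largest admissible $m$. Thus either $d=2m+2$ with $m\ge1$, or $d=2m+1$ with $m\ge2$.

### S2.1. An invariant of the factor model

**Lemma S4.** *There is a real polynomial $P$ in the off-diagonal entries of a symmetric $d\times d$ matrix $S$ with the following properties.*

*(P1) For some multi-index $\gamma$, $P(DSD)=P(S)\prod_iD_{ii}^{\gamma_i}$ for every diagonal $D$.*

*(P2) $P(S)=0$ for every complex symmetric $S$ of rank at most $m$.*

*(P3) For some $V\in\mathbb R^{d\times(m+1)}$ and some $c_*\ne0$,*
$$
P\big(V\operatorname{diag}(1,1,t,\dots,t)V^T\big)=c_*t^{m-1}+O(t^m)\qquad\text{as }t\to0 .
$$

*Proof.* If $d=2m+2$, take the minor on the first $m+1$ rows and the last $m+1$ columns, with $V^T=(I,I)$.

If $d=2m+1$, put $k=m-1\ge1$, so that $d=2k+3$. For $i,j\le2k+1$, define
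$$
N_{ij}=S_{d-1,d}S_{ij}-S_{id}S_{d-1,j},\qquad
P=\sum_\sigma\operatorname{sgn}(\sigma)\,N_{\sigma(1)\sigma(2)}N_{\sigma(2)\sigma(3)}\cdots N_{\sigma(2k+1)\sigma(1)},
$$
where $\sigma$ runs over the permutations of $[2k+1]$. No diagonal entry of $S$ occurs, and (P1) is immediate.

For the other two properties, we use anticommuting variables and closed walks, as in the proofs of the Amitsur–Levitzki theorem by Rosset [17] and Swan [19]. Let $\varepsilon_1,\dots,\varepsilon_{2k+1}$ generate an exterior algebra. Given a factorization $N_{ij}=f_i^Tg_j$, put $X=\sum_i\varepsilon_i\,g_if_i^T$. Then
$$
\operatorname{tr}X^{2k+1}=P\,\varepsilon_1\cdots\varepsilon_{2k+1}. \tag{S10}
$$

Suppose $S$ has rank at most $m$. Then $N$ has rank at most $k$: it is a multiple of a Schur complement if $S_{d-1,d}\ne0$, and it has rank at most one otherwise. We may thus take $f_i,g_i\in\mathbb C^k$. The Amitsur–Levitzki theorem [1] states that
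$$
\sum_\sigma\operatorname{sgn}(\sigma)X_{\sigma(1)}\cdots X_{\sigma(2k)}=0
$$
for any $k\times k$ matrices $X_1,\dots,X_{2k}$. Hence $X^{2k}=0$, and (P2) follows from (S10).

For (P3), let row $i\le2k+1$ of $V$ be $(i-1,\,i,\,i^2,\,i^4,\dots,i^{2k})$. Let rows $d-1$ and $d$ be $(1,0,0,\dots,0)$ and $(1,1,0,\dots,0)$. At the matrix in (P3), we have
$$
N_{ij}=i+t\sum_{l=1}^k(ij)^{2l}=f_i^Tg_j,\qquad f_i=(i,ti^2,\dots,ti^{2k})^T,\quad g_j=(1,j^2,\dots,j^{2k})^T .
$$
Index these coordinates by $0,\dots,k$, and put $\vartheta_l=\sum_ii^l\varepsilon_i$. For $l\ge1$,
$$
X_{00}=\vartheta_1,\qquad X_{0l}=t\vartheta_{2l},\qquad X_{l0}=\vartheta_{2l+1}.
$$
Every entry of $X$ outside column $0$ carries one factor $t$.

The trace in (S10) is a sum over closed walks of length $2k+1$ on $\{0,\dots,k\}$. Each entry of $X$ has square zero, so a contributing walk repeats no directed edge. It therefore visits $0$ at most $k+1$ times, and it carries at least $k$ factors $t$.

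If it carries exactly $k$, it uses every edge leaving $0$. It then consists of the loop at $0$ and the $k$ excursions $0\to l\to0$. There are $(2k+1)k!$ such walks. They all have weight $t^k\vartheta_1\cdots\vartheta_{2k+1}$, because the excursions commute and a cyclic shift of odd length is an even permutation. Thus
$$
c_*=(2k+1)\,k!\,\det(i^l)_{i,l=1}^{2k+1},
$$
which is nonzero by Vandermonde's formula. ∎

### S2.2. The invariant does not annihilate the inverse

Let $\partial$ be the symmetric matrix of operators $\frac12(1+\mathbf 1_{i=j})\,\partial/\partial\Sigma_{ij}$. With this convention,
$$
P(\partial)e^{\operatorname{tr}(S\Sigma)}=P(S)e^{\operatorname{tr}(S\Sigma)} .
$$
By Lemma S4, $P$ is homogeneous of positive degree. We claim that
$$
P(\partial)\log\det\Sigma\not\equiv0\quad\text{on the positive definite cone}. \tag{S11}
$$

Suppose the contrary. For invertible $G$, the substitution $\Sigma\mapsto G^T\Sigma G$ changes $\log\det\Sigma$ by a constant. By the chain rule, $P(G\partial G^T)$ then annihilates $\log\det$ as well. By continuity this extends to all $G$.

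Take $G=(V,0)$, and put $\widetilde P(T)=P(VTV^T)$ for symmetric $T$ of order $m+1$. Evaluating at block-diagonal matrices shows that $\widetilde P(\partial)$ annihilates $\log\det$ in dimension $m+1$. By (P2) and the irreducibility of the symmetric determinant, $\widetilde P(T)=f(T)\det T$ for a real homogeneous polynomial $f$. By (P3),
$$
f(\operatorname{diag}(1,1,0,\dots,0))=c_*\ne0 .
$$

The Cayley identity for symmetric matrices of order $m+1$, due to Gårding (see [7]), states that
$$
\det(\partial)(\det\Sigma)^t=t\,(t+\tfrac12)\cdots(t+\tfrac m2)\,(\det\Sigma)^{t-1}.
$$
Differentiating at $t=0$ gives $\det(\partial)\log\det\Sigma=2^{-m}m!/\det\Sigma$. Hence $f(\partial)(1/\det\Sigma)=0$. Applying $f(\partial)$ once more and using the Gaussian integral for $1/\det\Sigma$, we obtain
$$
\int_{\mathbb R^{(m+1)\times2}}f(-UU^T/2)^2\,e^{-\operatorname{tr}(U^T\Sigma U)/2}\,dU=0 .
$$
Thus $f(UU^T)=0$ for every $U$ with two columns. This contradicts $c_*\ne0$ and proves (S11).

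The function in (S11) is homogeneous of negative degree, so it is not constant. Its gradient $P(\partial)\Sigma^{-1}$ is therefore nonzero somewhere. By (P1) and diagonal rescaling, it is nonzero at some correlation matrix.

The operator $P(\partial)$ differentiates only off-diagonal entries, so it acts on functions of the correlation matrix $\Sigma=I+A$. Near $A=0$,
$$
P(\partial)\Sigma^{-1}=\sum_l(-1)^lP(\partial)A^l,\qquad
P(\partial)\Sigma^{-2}=\sum_l(-1)^l(l+1)P(\partial)A^l .
$$
By analyticity, some $P(\partial)A^l$ is nonzero. The nonzero terms are homogeneous of different degrees and cannot cancel. Hence, for both values of $j$, $P(\partial)\Sigma^{-j}$ is not identically zero on $\{\|A\|<\delta\}$.

### S2.3. The two measures

Choose a smooth function $\varphi$, compactly supported in $\{\|A\|<\delta\}$, with $\int\varphi\,P(\partial)\Sigma^{-j}\,dA\ne0$. Put $\nu=P(-\partial)\varphi$. Integration by parts gives $\int\Sigma^{-j}\nu\,dA\ne0$. By (P2), it also gives
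$$
\int e^{-\operatorname{tr}(T^T\Sigma T)/2}\,\nu\,dA=P(-TT^T/2)\int e^{-\operatorname{tr}(T^T\Sigma T)/2}\,\varphi\,dA=0
$$
for every $T\in\mathbb R^{d\times m}$. In particular, $\int\nu\,dA=0$.

Let $\pi_0$ and $\pi_1$ be the positive and negative parts of $\nu$, divided by their common mass. The last display says that the two mixtures have the same characteristic function. This proves Lemma 2. ∎

## S3. Proofs of the upper bounds

Write $n=n_\alpha$, $\Sigma=\Sigma_\alpha$ and $\tau=\|y_\alpha\|^2/n\sim\chi_n^2/n$. A subscript $k$ denotes restriction to the $k$th block. Conditioning each row of $X_\alpha$ on its trait value gives
$$
\widehat a\mid\tau\ \sim\ N(\tau a,\ \tau\Gamma/n),\qquad\Gamma=\Sigma-aa^T . \tag{S12}
$$
Thus $E\widehat a=a$ and $\operatorname{Cov}(\widehat a)=(\Sigma+aa^T)/n$, where $\|a\|^2\le\kappa\theta_1\le\kappa$.

Conditions 2 and 3 imply $1/n+p/n^2\le C\omega_p$. Since the blocks have bounded size, (S12) also gives
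$$
\sum_kE\|\widehat a_k\|^4\le C\Big(\sum_i\alpha_i^4+p/n^2\Big)\le C\omega_p . \tag{S13}
$$
Put $\epsilon_R=e^{-R^2/(4\kappa)}$. For $R=\log(1/\omega_p)$, we have $\epsilon_R^2\le C\omega_p$.

*Proof of Theorem 1.* Let $\overline\Omega_j=E\widehat\Omega_{\alpha,j}$. By Lemma 1, $\|\overline\Omega_j-\Sigma^{-j}\|\le C\epsilon_R$. Therefore
$$
E\widehat\theta_j=(1+n^{-1})\,a^T\overline\Omega_ja+n^{-1}\operatorname{tr}(\overline\Omega_j\Sigma-\overline\Omega_{j-1})=\theta_j+O(n^{-1}+\epsilon_R).
$$
Given the GWAS, the contributions of different blocks are independent. By Lemma 1 and (S13),
$$
E\operatorname{Var}(\widehat\theta_j\mid\widehat a)\le CR^K\sum_k(E\|\widehat a_k\|^4+n^{-2})\le CR^K\omega_p .
$$
It remains to bound the variance of $\widehat a^TM\widehat a$, where $M=\overline\Omega_j$ has bounded norm. Given $\tau$, this quadratic form has mean and variance
$$
\tau^2a^TMa+\frac{\tau\operatorname{tr}(M\Gamma)}n\qquad\text{and}\qquad
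\frac{4\tau^3a^TM\Gamma Ma}n+\frac{2\tau^2\operatorname{tr}\{(M\Gamma)^2\}}{n^2}.
$$
Both $\operatorname{Var}(\tau)$ and $\operatorname{Var}(\tau^2)$ are $O(1/n)$, and $p\le C_0n$. The total variance of the quadratic form is therefore $O(1/n)$. Adding the three contributions proves the theorem. ∎

*Proof of the upper bound in Theorem 4(a).* By independence of the panels, $M=E(\widehat\Omega_{\alpha,1}\widehat\Omega_{\beta,1})$ is within $C\epsilon_R$ of $\Sigma_\alpha^{-1}\Sigma_\beta^{-1}$ in norm. The bias is thus $O(\epsilon_R)$.

Given both GWAS, the variance of $\widehat g_{\alpha\beta}$ is at most $CR^{2K}\sum_k\|\widehat a_k\|^2\|\widehat b_k\|^2$. By (S13) and its analogue for $\widehat b$, this has expectation at most $CR^{2K}\omega_p$. Finally, $\widehat a$ and $\widehat b$ are independent, so
$$
\operatorname{Var}(\widehat a^TM\widehat b)\le C\Big(\frac1{n_\alpha}+\frac1{n_\beta}+\frac p{n_\alpha n_\beta}\Big)\le C\omega_p .
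$$
This proves the bound. ∎

## S4. Proofs of the lower bounds

We keep the notation of Section S3 and use the method of two priors [20, Chapter 2]. We need the inequality
$$
\operatorname{TV}\{N(\mu,\Gamma_0),N(\mu,\Gamma_1)\}\le C\,\|\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2}-I\|_F , \tag{S14}
$$
with $C$ absolute. It follows from Pinsker's inequality when the norm is at most $1/2$, and it is trivial otherwise.

Let $B\ge c_0p$ be the number of blocks of size $q$. On blocks not mentioned below, we set $\Sigma_k=I$ and take the effects to be zero.

*Proof of Theorem 2(a).* Fix a small $\delta\le1/2$ with $[1-\delta,1+\delta]\subset[1/\kappa,\kappa]$. In this proof, constants $C$ do not depend on $\delta$. Take $\pi_0,\pi_1$ from Lemma 2 with $d=q$ and $m=n_{r\alpha}$. Choose a unit vector $v$ for which the numbers
$$
\lambda_i=\int v^T\Sigma^{-j}v\,d\pi_i,\qquad i=0,1,
$$
differ.

*Step 1: the priors.* Under prior $i$, draw independently on the $B$ blocks
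$$
\Sigma_k=I+A_k\sim\pi_i,\qquad a_k\mid\Sigma_k\sim N\big(\eta v/\sqrt B,\ (\delta I-A_k)/n\big).
$$
Here $\eta^2\in\{\delta,2\delta\}$, and we set $\alpha_k=\Sigma_k^{-1}a_k$. The target $\theta_j$ has prior variance $O(1/p)$ and prior mean
$$
t_i=\eta^2\lambda_i+\frac Bn\int\operatorname{tr}\{\Sigma^{-j}(\delta I-A)\}\,d\pi_i .
$$
The second term does not involve $\eta$. Hence one of the two choices of $\eta$ gives $|t_1-t_0|\ge4\Delta$, where $\Delta=\delta|\lambda_1-\lambda_0|/8$.

We also have $E\theta_1\le C\delta$ and $E\sum_i\alpha_i^4\le C\delta^2/p$. By Markov's inequality, the event
$$
\mathcal G=\Big\{\theta_1\le1/2,\ \sum_i\alpha_i^4\le1/p\Big\}
$$
has probability at least $1-C\delta$. On $\mathcal G$, Conditions 1 and 3 hold with $\sigma^2_{\epsilon_\alpha}=1-\theta_1$.

*Step 2: a simpler experiment.* Replace $\Gamma$ by $\Sigma$ in (S12). Let $\mathbb Q_i$ be the resulting joint law of the parameters and the data under prior $i$. For parameters in $\mathcal G$, inequality (S14) shows that this replacement changes the law of the data by at most $C\theta_1$ in total variation.

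Under $\mathbb Q_i$, integrate out the effects. Given $\tau$, the LD blocks and the panel, the $\widehat a_k$ are independent. On the $B$ blocks,
$$
\widehat a_k\sim N\Big(\frac{\tau\eta v}{\sqrt B},\ \frac{(\tau+\delta\tau^2)I+\tau(1-\tau)A_k}{n}\Big).
$$
By (S14), deleting the terms containing $A_k$ changes the law by at most
$$
C\delta\sqrt p\,E|1-\tau|\le C\delta\sqrt{p/n}\le C\delta .
$$
After this deletion, $(\tau,\widehat a)$ is independent of the panel, and its law does not depend on $i$. By Lemma 2, neither does the law of the panel. Thus the laws of the data under $\mathbb Q_0$ and $\mathbb Q_1$ are within $C\delta$ in total variation.

*Step 3: testing.* For any estimator, the events $\{|\widehat\theta-t_i|<2\Delta\}$, $i=0,1$, are disjoint. Hence
$$
\sum_{i=0}^1\mathbb Q_i(|\widehat\theta-t_i|\ge2\Delta)\ge1-C\delta .
$$
By Step 1 and Chebyshev's inequality,
$$
\sum_{i=0}^1\mathbb Q_i(|\widehat\theta-\theta_j|\ge\Delta,\ \mathcal G)\ge1-C\delta-o(1).
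$$
Returning to the true experiment costs at most $CE\theta_1\le C\delta$. The supremum of $\mathbb P(|\widehat\theta-\theta_j|\ge\Delta)$ is therefore at least $1/2-C\delta-o(1)$. Taking $\delta$ small proves (a). ∎

*Proof of Theorem 2(b).* Choose $N=\lceil c_0/\omega_p\rceil\le B$ blocks of size $q$. For a small constant $\eta>0$, set on each of them
$$
a_k=\eta(e_1+e_2)/\sqrt N,\qquad\Sigma_k=I+t(e_1e_2^T+e_2e_1^T),\qquad t\in\{0,\ \eta/\sqrt N\}.
$$
Then $\theta_j=2\eta^2(1+t)^{-j}$ and $\sum_i\alpha_i^4\le2\eta^4/N$. Both models are therefore admissible for small $\eta$.

The two models have the same vector $a$, and their LD matrices differ by $\sqrt2\,\eta$ in Frobenius norm. By (S12) and (S14), their total variation distance is at most $C\eta\sqrt{n_{r\alpha}+1}$, which is below $1/2$ for small $\eta$. Their targets differ by at least $c\sqrt{\omega_p}$. Le Cam's two-point bound proves (b). ∎

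*Proof of the lower bounds in Theorem 4.* For (a), use the preceding two models with $\Sigma_\beta=I$ and $\beta=a$. Then $g_{\alpha\beta}=\theta_1$, and the second ancestry has the same law in both models.

For (b), assume by symmetry that $n_{r\alpha}<q/2$. Use the priors in the proof of Theorem 2(a), with $j=1$ and $\eta^2=\delta$. Fix $\Sigma_\beta=I$, and set $\beta_k=\eta v/\sqrt B$ on the $B$ blocks. This choice is admissible for small $\delta$. The data from the second ancestry are independent of everything else and have a fixed law.

The target $g_{\alpha\beta}=\sum_k\beta_k^T\Sigma_k^{-1}a_k$ has prior mean $\delta\lambda_i$ and prior variance $O(1/p)$. Steps 2 and 3 now apply without change. ∎

## S5. Proof of Theorem 3

Sections S3 and S4 use Condition 1(c) only through Lemmas 1 and 2. It therefore suffices to prove these lemmas for general covariance matrices, with $d\le m$ in Lemma 1 and $m<d$ in Lemma 2. We now regard the diagonal entries of $A=\Sigma-I$ as indeterminates as well.

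For Lemma 1, we may take $d=m$ and $s=d-2$. Define $\mathcal E$ by requiring (S1) for all positive definite $\Sigma$. Every entry of $A$ belongs to $\mathcal F_1$, so $\mathcal F_s$ contains every polynomial of degree at most $d-2$. Lemma S2 does not use the zero diagonal. By induction on $k$, it reduces each $\det(B^TAB)$, modulo $\mathcal E$, to one whose columns lie in $\mathbb K^{[d-2]}$. Such a determinant either vanishes or has degree at most $d-2$. Thus the conclusion of Lemma S3 holds, and Section S1.4 applies.

For Lemma 2, we may take $m=d-1$. The polynomial $P(S)=\det S$ satisfies (P1)–(P3) with $V=I$. Sections S2.2 and S2.3 apply with $A$ ranging over all symmetric matrices, omitting the passage to correlation matrices. ∎
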